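# Two-Way Learning in Online Platforms: When Polylogarithmic Regret Is Possible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roy, Sunar, and Swaminathan (2026) state that their TWL-UCB algorithm has regret $O(\log^2(NT))$ on a platform that must learn the multinomial logit preferences of customers and of $N$ sellers over $T$ periods. We cannot give a simpler proof of that theorem, because it is false. On a fixed instance with two sellers, the algorithm's regret is asymptotic to $T/600$. Moreover, no algorithm satisfies the bound in the stated generality. We give a short proof of a corrected theorem. A modified algorithm attains the bound, with an instance-dependent constant, whenever sellers respond after every period or customers are of one type. Apart from the trivial case of a single seller, every other configuration has an instance on which all policies incur linear regret. We also show that the dependence of the constant on the instance is unavoidable.

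*Key words:* dynamic assortment; two-sided matching; multinomial logit; regret; counterexample

## 1. Introduction

A platform that recommends service providers earns a reward only when two decisions go its way: a customer must approach a provider, and the provider must accept. A platform that starts without knowing either side's preferences has to learn both from the responses to its own recommendations.

Roy et al. (2026), henceforth RSS, call this the *two-way learning* (TWL) problem. Customers arrive one at a time and choose from displayed assortments of sellers. Sellers answer their accumulated proposals at the end of each epoch of $K$ periods. Both sides follow multinomial logit (MNL) models. Regret is measured against a clairvoyant who knows the parameters and the arrivals. The main result of RSS, their Theorem 1, is the following.

> **Claim.** For all customer and seller parameters bounded by one, there is a constant $\alpha$ such that $\mathrm{Reg}_{\text{TWL-UCB}}(T)\le\alpha\log^2(NT)$.

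We read the Claim in its weakest sense, letting $\alpha$ depend on everything except $T$.

### 1.1. Summary of Main Results and Contributions

First, we disprove the Claim (Theorem 1). TWL-UCB uses observed choice frequencies as if they were MNL weights, and this can permanently reverse the ranking of two sellers.

Second, we prove the claimed bound for a modified algorithm, for any $K$, when the customer types of an epoch are known at its start (Theorem 2). This requires no extra information if $K=1$ or there is one customer type. The proof uses three elementary lemmas to bound the sum of *squared* epoch losses. That one inequality gives both an instance-dependent $O(\log^2(NT))$ bound and a uniform $O(\sqrt T\log T)$ bound.

Third, we show that the remaining qualifications are needed. With at least two sellers, two types, and two periods per epoch, unknown arrivals can force linear regret on every policy (Theorem 3). Even when $K=1$, worst-case regret is $\Omega(\sqrt T)$ (Theorem 4). The latter result implies the $\Omega(\log^2(NT))$ lower bound in Theorem 2 of RSS, which is true but not tight.

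Finally, for i.i.d. arrivals of unknown law, we come within $O(\log^2(NT))$ of the smallest regret that any policy can achieve (Theorem 5).

### 1.2. Related Literature

In one-sided MNL learning, polylogarithmic guarantees depend on the gap between optimal and suboptimal assortments (Rusmevichientong et al. 2010, Agrawal et al. 2019). Worst-case regret is of order $\sqrt T$ up to logarithms (Agrawal et al. 2019, Chen and Wang 2018). Our Theorem 4 is a textbook two-point argument (Lattimore and Szepesvári 2020). The one-sided lower bound of Chen and Wang also captures the dependence on $N$.

The tools behind our upper bound are known. We estimate each weight by comparing its alternative with the outside option. This is the rank-breaking estimator of Saha and Gaillard (2024), who build on Saha and Gopalan (2019). Their analysis, including its harmonic sum over comparisons, is the closest to ours. Lemma 2 extends Lemma A.3 of Agrawal et al. (2019) through a dynamic program. Lemma 3 is a smoothness condition of the kind introduced by Wang and Chen (2017). Summing squared losses is a device from linear bandits (Dani et al. 2008, Abbasi-Yadkori et al. 2011). We adapt these ideas to sellers who answer proposals in batches, and we prove each adaptation in full.

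Aouad and Saban (2023) show that online two-sided assortment policies can lose a constant fraction of the clairvoyant's reward even when preferences are known. Theorem 3 exhibits this phenomenon in the RSS model for every assortment capacity and every $K\ge2$.

### 1.3. Organization

§2 states the model. §3 gives the counterexample and the modified algorithm. §4 and §5 present the upper and lower bounds, §6 treats i.i.d. arrivals, and §7 concludes. Complete proofs are in the Electronic Companion that follows the references.

## 2. Problem Formulation

There are $N$ sellers, a finite set $\mathcal C$ of customer types, and $T=MK$ periods divided into $M$ epochs. The arrival sequence is exogenous. In each period the platform observes the arriving type $z$ and displays a set $S$ of at most $B$ sellers, where $1\le B\le N$. The customer proposes to $i\in S$ with probability
$$\frac{v_{z,i}}{1+\sum_{j\in S}v_{z,j}},$$
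and makes no proposal with the remaining probability.

The *proposal matrix* $\mathbf C=(n_{z,i})$ counts the proposals from type $z$ to seller $i$ in the current epoch. At the end of the epoch, seller $i$ accepts a customer of type $z$ with probability
$$\frac{n_{z,i}u_{i,z}}{1+Y_i},\qquad Y_i=\sum_{z'}n_{z',i}u_{i,z'},$$
and rejects everyone with probability $1/(1+Y_i)$. The matrix is then reset to zero. Each match in epoch $m$ pays $\gamma_m\in(0,\gamma]$.

Write $f(x)=x/(1+x)$. Given the final matrix, the expected number of matches is $\sum_i f(Y_i)$, which lies in $[0,K]$. We collect the unknown parameters $\mathbf U=(u_{i,z})$ and $\mathbf V=(v_{z,i})$ in a vector $w=(w_a)$ with $d=2N|\mathcal C|$ coordinates. As in RSS, we assume the following throughout.

**Assumption 1.** $w\in[0,1]^d$.

All our negative results also hold with strictly positive parameters. If $N=1$, always displaying the seller has zero regret, so we take $N\ge2$ unless stated otherwise.

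### 2.1. Clairvoyant Policy

A *plan* $\sigma$ specifies an assortment for each position in the epoch, proposal matrix, and current type. There are finitely many plans. Let $J_c(\sigma,w)$ be the expected number of matches in an epoch with arrivals $c=(c_1,\dots,c_K)$, and let $J_c^*(w)=\max_\sigma J_c(\sigma,w)$.

This maximum is the clairvoyant's value. It equals $W_1(\mathbf 0)$, where $W_{K+1}(\mathbf C)=\sum_i f(Y_i)$ and
$$W_k(\mathbf C)=\max_{|S|\le B}\frac{W_{k+1}(\mathbf C)+\sum_{i\in S}v_{c_k,i}\,W_{k+1}(\mathbf C+\mathbf e_{c_k,i})}{1+\sum_{i\in S}v_{c_k,i}}.\tag{1}$$
Here $\mathbf e_{z,i}$ adds one proposal from type $z$ to seller $i$.

### 2.2. Performance Evaluation via Regret

An *admissible* policy uses past observations, the current type, and possibly an independent random seed. If $c^m$ denotes the arrivals of epoch $m$, its regret is
$$\mathrm{Reg}_\pi(T)=\sum_{m=1}^M\gamma_m\,\mathbb E\big[J^*_{c^m}(w)-(\text{matches under }\pi\text{ in epoch }m)\big].$$
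This is the difference of value functions by which RSS define regret.

## 3. The Algorithms

### 3.1. TWL-UCB and a Counterexample

For each type $z$ and seller $i$, TWL-UCB keeps two counts and two frequencies:

- $\omega$ is the number of times $i$ has been displayed to type $z$, and $\bar v$ is the fraction of those displays that led to a proposal to $i$.
- $\theta$ is the number of epochs in which $i$ received a type-$z$ proposal, and $\bar u$ is the fraction of those epochs in which $i$ accepted type $z$.

For a tuning constant $C>0$, its estimates after period $t$ and epoch $m$ are $v^{\rm UCB}=h(\bar v,\omega,t)$ and $u^{\rm UCB}=h(\bar u,\theta,m)$, where
$$h(x,n,t)=x+\frac{C\log(Nt)}n+\sqrt{\frac{Cx\log(Nt)}n}.$$
An estimate whose count is zero keeps its initial value $1$. A customer of type $z$ is shown a feasible assortment that maximizes
$$\frac{\sum_{i\in S}v^{\rm UCB}_{z,i}f(u^{\rm UCB}_{i,z})}{1+\sum_{i\in S}v^{\rm UCB}_{z,i}}.\tag{2}$$

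**Theorem 1 (Linear Regret of TWL-UCB).** *Let $N=2$, $B=K=|\mathcal C|=1$, $\gamma_m=1$, and*
$$(v_1,u_1)=(1,\tfrac1{11}),\qquad(v_2,u_2)=(\tfrac14,\tfrac14).$$
*For every $C>0$ and every tie-breaking rule, $\mathrm{Reg}_{\text{TWL-UCB}}(T)/T\to1/600$.*

In this instance $\bar v_i$ and $\bar u_i$ estimate $f(v_i)$ and $f(u_i)$, and rule (2) applies $f$ to them a second time. The effect is as follows.

| | Match probability $f(v_i)f(u_i)$ | Limiting score without bonuses $f(f(v_i))\,f(f(u_i))$ |
|---|---|---|
| Seller 1 | $1/24$ | $1/39$ |
| Seller 2 | $1/25$ | $1/36$ |

Seller 1 is better, but the algorithm settles on seller 2. §EC.1 proves the theorem and locates the error in the argument of RSS.

### 3.2. The TWL-Odds Algorithm

The modified algorithm, TWL-Odds, extracts from the observed choices Bernoulli *trials* whose odds of success are exactly $w_a$. It keeps the number $\tau_a$ of trials and the number $s_a$ of successes for each coordinate. We first describe it under the following condition.

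**Assumption 2.** The arrivals $c^m$ are known when the first assortment of epoch $m$ is chosen.

This holds automatically if $K=1$ or $|\mathcal C|=1$. Epoch $m$ has three steps.

**Step I: Choose a Plan.** Set $\tilde w_{a,m}=1$ if $\tau_a=0$. Otherwise set
$$\tilde w_{a,m}=f^{-1}\!\left(\min\Big\{\frac12,\ \frac{s_a}{\tau_a}+\sqrt{\frac{\log(dKm)}{\tau_a}}\Big\}\right).\tag{3}$$
Throughout the epoch, follow a plan $\sigma_m$ that maximizes $J_{c^m}(\sigma,\tilde w_m)$.

**Step II: Record Customer Trials.** Suppose seller $i$ is displayed to type $z$. For the coordinate $v_{z,i}$, record a success if the customer proposes to $i$, and a failure if the customer proposes to nobody. Otherwise record nothing.

**Step III: Record Seller Trials.** Suppose $n_{z,i}\ge1$ at the end of the epoch. For the coordinate $u_{i,z}$, record a failure if $i$ rejects everyone. If $i$ accepts type $z$, record a success with probability $1/n_{z,i}$. Otherwise record nothing.

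When $K=1$, Step I is rule (2) with corrected estimates, and no randomization is used. For larger $K$, Step I solves (1). We make no claim of computational efficiency as $K$ grows.

## 4. Upper Bound on the Regret of TWL-Odds

Let $\Delta$ be the smallest positive value of $J_c^*(w)-J_c(\sigma,w)$ over the finitely many pairs $(c,\sigma)$. Set $\Delta=1$ if there is none. Put
$$L=\log(dT),\qquad A=66\,d\,(B+1)K^4.$$

**Theorem 2 (Corrected Upper Bound).** *Under Assumptions 1 and 2, for every $w$ and every arrival sequence,*
$$\mathrm{Reg}_{\text{TWL-Odds}}(T)\le\gamma\min\Big\{\frac{AL^2}{\Delta},\ L\sqrt{AT}\Big\}.$$
*In particular, the regret is at most $\alpha\log^2(NT)$ with $\alpha=\gamma A\log_2^2(4|\mathcal C|)/\Delta$.*

The algorithm needs neither $\Delta$ nor $T$.

### 4.1. Proof Outline for Theorem 2

Let $\tau_{a,m}$ be the trial count at the start of epoch $m$, and let $\varepsilon_{a,m}=\tilde w_{a,m}-w_a$. The first lemma says that the estimates are optimistic and accurate.

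**Lemma 1.** *There is an event $G_m$, determined before epoch $m$ and of probability at least $1-1/m$, on which $0\le\varepsilon_{a,m}\le1$ and $\tau_{a,m}\varepsilon_{a,m}^2\le64L$ for all $a$.*

The second says that optimistic parameters give an optimistic value.

**Lemma 2.** *If $w\le w'$ coordinatewise, then $J_c^*(w)\le J_c^*(w')$.*

The third says that an error in a parameter matters only in proportion to how often that parameter is tested.

**Lemma 3.** *Let $x_a$ be the expected number of trials of coordinate $a$ in one epoch with plan $\sigma$, arrivals $c$, and parameters $w$. If $w\le w'$, then*
$$J_c(\sigma,w')-J_c(\sigma,w)\le K\sum_a(w'_a-w_a)\,x_a.$$

Let $g_m=J^*_{c^m}(w)-J_{c^m}(\sigma_m,w)$ be the loss in epoch $m$. The lemmas, the Cauchy–Schwarz inequality, and a harmonic sum give
$$\mathbb E\sum_{m=1}^M g_m^2\le AL^2.\tag{4}$$
Both bounds in Theorem 2 follow from (4). The proofs are in §EC.2.

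## 5. Lower Bounds on the Regret of Any Admissible Policy

In this section $\gamma_m=1$. The first bound shows that Assumption 2 cannot be dropped.

**Theorem 3 (Unknown Arrivals).** *Let $N,K,|\mathcal C|\ge2$, and let $B$ be arbitrary. There are $w\in(0,1]^d$ and $\Phi>0$ such that, under i.i.d. arrivals uniform on two types, every admissible policy has regret at least $\Phi T/K$, even if it knows $w$. For each policy there is also a deterministic arrival sequence on which $\limsup_T\mathrm{Reg}_\pi(T)/T\ge\Phi/K$.*

Together with Theorem 2 and the trivial case $N=1$, this determines exactly when a change of algorithm can rescue the Claim.

**Corollary 1.** *Fix $N$, $B$, $K$, and $\mathcal C$. There is an admissible policy with regret $O(\log^2(NT))$ for every $w$ and every arrival sequence if and only if $\min\{N,K,|\mathcal C|\}=1$.*

The second bound shows that the constant cannot be uniform in $w$.

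**Theorem 4 (Worst-Case Regret).** *Let $K=1$ and $N\ge2$, let $B$ be arbitrary, and let all customers have the same type. For every admissible policy and every $T\ge1$,*
$$\sup_{w\in(0,1]^d}\mathrm{Reg}_\pi(T)\ \ge\ \frac{\sqrt T}{96}\ \ge\ \frac{\log^2(NT)}{288\sqrt N}.$$

Thus, for $K=1$, the worst-case regret of TWL-Odds has the optimal order in $T$ up to one logarithmic factor.

### 5.1. Proof Outline for Theorems 3 and 4

Each proof constructs two situations that call for different assortments. For Theorem 3, they differ in the type of an epoch's last customer. That type has not yet been observed when the decision is made, so the loss recurs in every epoch. For Theorem 4, they differ by order $T^{-1/2}$ in one seller's acceptance probability, which $T$ observations cannot reliably detect. The proofs are in §EC.3.

## 6. Extension: Arrivals of Unknown Law

Suppose that types are i.i.d. with unknown law $\lambda$, and drop Assumption 2. Define
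$$J_\lambda(\sigma,w)=\mathbb E_{c\sim\lambda^K}J_c(\sigma,w),\qquad J^*_\lambda(w)=\max_\sigma J_\lambda(\sigma,w),$$
$$\Phi_\lambda(w)=\mathbb E_{c\sim\lambda^K}J_c^*(w)-J_\lambda^*(w).$$
The quantity $\Phi_\lambda(w)$ is the value of seeing one epoch's arrivals in advance.

Averaging the right side of (1) over $c_k\sim\lambda$ at each stage gives the Bellman recursion for a platform that knows $w$ and $\lambda$ but not future types. Its value is $J^*_\lambda(w)$. No admissible policy obtains more in expectation in an epoch, so
$$\mathrm{Reg}_\pi(T)\ge\Phi_\lambda(w)\sum_m\gamma_m\quad\text{for every admissible }\pi.\tag{5}$$

Let $\lambda_m$ be the empirical law of the types seen before epoch $m$, with $\lambda_1$ arbitrary. Modify Step I to maximize $J_{\lambda_m}(\sigma,\tilde w_m)$.

**Theorem 5.** *For every $w$ and $\lambda$ there is a constant $\alpha$ such that this version of TWL-Odds satisfies*
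$$\mathrm{Reg}(T)\le\Phi_\lambda(w)\sum_m\gamma_m+\alpha\log^2(NT).$$

By (5), the first term is unavoidable. The proof is in §EC.4.

## 7. Conclusions

The $\log^2(NT)$ guarantee fails for TWL-UCB, and in the full RSS model it fails for every policy. It holds for an algorithm that estimates odds and plans over the whole epoch, provided the benchmark has no advantage in foreseeing arrivals and the constant may depend on the instance. We do not claim that the exponent $2$ is optimal for fixed instances.

# Electronic Companion

## EC.1. Proof of Theorem 1

For each seller $i$, draw in advance an i.i.d. Bernoulli$(f(v_i))$ sequence for her successive displays and an i.i.d. Bernoulli$(f(u_i))$ sequence for her successive proposals. Take the four sequences independent, and work on the almost sure event that all four obey the strong law of large numbers. On this event,
$$\omega_i(t)\to\infty\quad\Longrightarrow\quad\frac{\theta_i(t)}{\omega_i(t)}=\bar v_i(t)\to f(v_i)>0\ \text{ and }\ \bar u_i(t)\to f(u_i).\tag{EC.1}$$
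Let $I_i(t)=f(v_i^{\rm UCB})f(u_i^{\rm UCB})$ be the score after period $t$. Both scores are positive, so in period $t+1$ the algorithm displays a seller of largest score.

*Seller 2 satisfies $\liminf_t I_2(t)\ge1/36$.* If $\omega_2(t)\to\infty$, this follows from (EC.1) and $h(x,n,t)\ge x$. Otherwise both of her counts are eventually constant. Each of her estimates then stays at $1$ or tends to infinity, so $\liminf_t I_2(t)\ge1/4$.

*Seller 1 satisfies $\omega_1(T)/T\to0$.* Suppose instead that $\omega_1(T)\ge\delta T$ for some $\delta>0$ and infinitely many $T$. For each such $T$, let $t+1\le T$ be the last period in which she was displayed. Then
$$t\ge\omega_1(t)\ge\delta T-1\ge\delta t-1.$$
Along these times, $t\to\infty$, and by (EC.1) both of her counts grow linearly in $t$. Her bonuses therefore vanish and $I_1(t)\to1/39$. But $I_1(t)\ge I_2(t)$ at these times, which contradicts the previous paragraph.

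Each display of seller 2 loses $1/24-1/25=1/600$. The regret is therefore $(T-\mathbb E\,\omega_1(T))/600$, and bounded convergence completes the proof. $\square$

**Remark EC.1 (Update conventions).** The proof also works if an estimate with count zero is set to $+\infty$, with $f(\infty)=1$.

Regret remains linear if estimates are refreshed only when their counts change. With positive probability, all running averages in both sequences of seller 2 are at least $0.195$. Indeed, by the strong law this holds beyond some fixed index with positive probability, and making all outcomes up to that index successes only raises the averages. On this event $I_2(t)\ge f(0.195)^2>1/39$ for all $t$, and the argument for seller 1 applies as before.

**Remark EC.2 (The error in RSS).** The fifth supplementary lemma of RSS observes that a rare deviation event implies that a sample count exceeds a multiple of $\log t$. It concludes that such a large count is itself rare, which reverses the implication. RSS use this conclusion to bound every seller's counts by $O(\log(Nt))$ with high probability, and then to truncate their regret sums. In our example, however, $\omega_1(t)+\omega_2(t)=t$. Their optimism statement, Lemma 1(A.1), fails as well, since $v_2^{\rm UCB}\to1/5<v_2$ almost surely.

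**Remark EC.3 (Their extensions).** The example also refutes Theorems 3 and 4 of RSS. Constant rewards are a special case of their Theorem 4. For their Theorem 3, take feature vectors $(\log u_i,-1)$ and coefficient vector $(1,1)$, and hide the second feature.

## EC.2. Proofs for the Upper Bound

### EC.2.1. Proof of Lemma 1

Fix a coordinate $a$ and put $p=f(w_a)\le1/2$. Consider a choice that can produce a trial of $a$, and let $D$ be its MNL denominator. Given the past, it produces a failure with probability $1/D$ and a success with probability $w_a/D$. In Step III, this holds because the factor $1/n_{z,i}$ cancels the multiplicity $n_{z,i}$. Hence, given the past and that a trial occurs, the trial is Bernoulli$(p)$.

Hoeffding's lemma states that $\mathbb E e^{\eta(Z-p)}\le e^{\eta^2/8}$ for a Bernoulli$(p)$ variable $Z$ and real $\eta$. It follows that
$$\exp\big(\eta(s_a-p\tau_a)-\eta^2\tau_a/8\big)$$
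is a supermartingale over successive choices, with initial value $1$. Fix $j\ge1$ and let $\rho_j=\sqrt{\log(dKm)/j}$. Markov's inequality at the start of epoch $m$, with $\eta=\pm4\rho_j$, gives
$$\mathbb P\big(\tau_a=j,\ |s_a/j-p|>\rho_j\big)\le2e^{-2j\rho_j^2}=\frac2{(dKm)^2}.$$
There are $d$ coordinates and at most $Km$ possible values of $j$. Let $G_m$ be the event that none of these deviations occurs. Then $\mathbb P(G_m^c)\le2/(dKm)\le1/m$.

On $G_m$, if $\tau_{a,m}=j\ge1$, the minimum in (3) lies between $p$ and $\min\{1/2,\,p+2\rho_j\}$. The function $f^{-1}(x)=x/(1-x)$ is increasing and $4$-Lipschitz on $[0,1/2]$, with values in $[0,1]$. Thus $0\le\varepsilon_{a,m}\le\min\{1,8\rho_j\}$, and $j\varepsilon_{a,m}^2\le64L$. If $\tau_{a,m}=0$, both assertions are immediate. $\square$

### EC.2.2. Proof of Lemma 2

We use backward induction in (1). The terminal value is nondecreasing in $\mathbf U$, and the right side of (1) is nondecreasing in the continuation values. It remains to show that, for fixed numbers $y_0,\dots,y_N$,
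$$R(v)=\max_{|S|\le B}\frac{y_0+\sum_{i\in S}v_iy_i}{1+\sum_{i\in S}v_i}$$
is nondecreasing in $v$.

Let $S$ attain $R=R(v)$, and let $S'=\{i\in S:y_i\ge R\}$. For $v'\ge v$,
$$R-y_0=\sum_{i\in S}v_i(y_i-R)\le\sum_{i\in S'}v'_i(y_i-R).$$
Rearranging shows that $S'$ has value at least $R$ under $v'$. $\square$

### EC.2.3. Proof of Lemma 3

We pass from $w$ to $w'$ by changing first $\mathbf U$ and then $\mathbf V$.

*Sellers.* Under a fixed plan, changing $\mathbf U$ does not change the law of the proposals. Given the final matrix, seller $i$'s match probability rises by
$$f(Y_i')-f(Y_i)=\frac{Y_i'-Y_i}{(1+Y_i)(1+Y_i')}\le K\sum_{z:\,n_{z,i}\ge1}\frac{u'_{i,z}-u_{i,z}}{1+Y_i}.$$
Under $w$, she rejects everyone with probability $1/(1+Y_i)$, and this gives a trial to every coordinate in the sum. Taking expectations and summing over $i$ bounds the increase by $K\sum_a(w'_a-w_a)x_a$, where $a$ ranges over seller coordinates.

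*Customers.* Run the plan under $\mathbf V$ and under $\mathbf V'$. As long as the two runs agree, they display the same set $S$ to the same type $z$. Put $v_{z,0}=1$. In both runs, each outcome $j\in S\cup\{0\}$ has probability at least $v_{z,j}/(1+\sum_{i\in S}v'_{z,i})$. The two choices can therefore be coupled to differ with probability at most
$$1-\frac{1+\sum_{i\in S}v_{z,i}}{1+\sum_{i\in S}v'_{z,i}}\le\sum_{i\in S}\frac{v'_{z,i}-v_{z,i}}{1+\sum_{j\in S}v_{z,j}}.$$
Under $w$, the customer makes no proposal with probability $1/(1+\sum_{j\in S}v_{z,j})$, and this gives a trial to every coordinate in the sum.

Sum over periods and take expectations along the run under $\mathbf V$. The runs ever differ with probability at most $\sum_a(w'_a-w_a)x_a$, where $a$ ranges over customer coordinates. Terminal values lie in $[0,K]$, so the value changes by at most $K$ times this amount. Adding the two contributions proves the lemma. $\square$

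### EC.2.4. Proof of Theorem 2

Let $X_{a,m}\le K$ be the number of trials of $a$ in epoch $m$, and let $x_{a,m}$ be its conditional expectation at the start of the epoch. Each period produces at most $B$ customer trials, and there are at most as many seller trials as proposals. Hence $\sum_a x_{a,m}\le(B+1)K$.

On $G_m$, Lemma 2 and Step I give
$$J^*_{c^m}(w)\le J^*_{c^m}(\tilde w_m)=J_{c^m}(\sigma_m,\tilde w_m).$$
By Lemma 3 and the Cauchy–Schwarz inequality, on $G_m$,
$$g_m^2\le\Big(K\sum_a\varepsilon_{a,m}x_{a,m}\Big)^2\le(B+1)K^3\sum_a\varepsilon_{a,m}^2x_{a,m}.\tag{EC.2}$$

Since $d\ge4$, we have $L\ge1+\log T$. By Lemma 1, $(\tau_{a,m}+K)\varepsilon_{a,m}^2\le64L+K\le65KL$ on $G_m$. Both $G_m$ and $\varepsilon_{a,m}$ are determined before the epoch, so we may replace $x_{a,m}$ by $X_{a,m}$ inside the expectation:
$$\mathbb E\sum_m\mathbf 1_{G_m}\varepsilon_{a,m}^2x_{a,m}\le65KL\ \mathbb E\sum_m\frac{X_{a,m}}{\tau_{a,m}+K}\le65KL\sum_{j=1}^T\frac1j\le65KL^2.\tag{EC.3}$$
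The middle inequality holds because $a$ has at most $T$ trials, and its $j$th trial can occur in epoch $m$ only if $j\le\tau_{a,m}+K$.

Outside $G_m$ we use $g_m\le K$. This contributes at most $K^2\sum_m1/m\le K^2L$ in expectation. Together with (EC.2) and (EC.3), we obtain
$$\mathbb E\sum_m g_m^2\le65\,d(B+1)K^4L^2+K^2L\le AL^2,$$
which is (4).

The regret is at most $\gamma\,\mathbb E\sum_m g_m$. Each $g_m$ is zero or at least $\Delta$, so $g_m\le g_m^2/\Delta$. This gives the first bound. The second follows from $\mathbb E\sum_m g_m\le(M\,\mathbb E\sum_m g_m^2)^{1/2}$. Finally, $NT\ge2$ implies $L\le\log_2(4|\mathcal C|)\log(NT)$. $\square$

## EC.3. Proofs for the Lower Bounds

### EC.3.1. Proof of Theorem 3

Let $\lambda$ be uniform on two types $z_1,z_2$. By (5), the first assertion follows once we find $w$ with $\Phi=\Phi_\lambda(w)>0$. The function $\Phi_\lambda$ is continuous, since it is built from maxima of finitely many continuous functions. We may therefore use zero parameters and perturb them afterward.

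Set $v_{z_1,1}=v_{z_1,2}=v_{z_2,1}=1$, and set all other customer parameters to zero. Only the part of an assortment in $\{1,2\}$ then matters. Set
$$(u_{1,z_1},u_{2,z_1})=\begin{cases}(1,2/3)&\text{if }B=1,\\(1/2,1)&\text{if }B\ge2,\end{cases}$$
and set all other seller parameters to one.

Consider position $K-1$, with an empty proposal matrix and a customer of type $z_1$. Let $y_0,y_1,y_2$ be the clairvoyant's values $W_K$ after no proposal, a proposal to seller 1, and a proposal to seller 2.

Each $y_j$ is the match probability already secured plus the best gain from the last customer. Suppose that customer's proposal would raise seller $i$'s match probability by $r_i$. For type $z_2$, the best gain is $r_1/2$. For type $z_1$, it is the largest of $r_1/2$, $r_2/2$, and, when $B\ge2$, $(r_1+r_2)/3$.

By (1), the assortments $\emptyset$, $\{i\}$, and $\{1,2\}$ have values $y_0$, $(y_0+y_i)/2$, and $(y_0+y_1+y_2)/3$. This yields the following table.

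| Capacity | Last type | $y_0$ | $y_1$ | $y_2$ | $\{1\}$ | $\{2\}$ | $\{1,2\}$ | Best |
|---|---|---|---|---|---|---|---|---|
| $B=1$ | $z_1$ | $\frac14$ | $\frac12+\frac15$ | $\frac25+\frac14$ | $\frac{19}{40}$ | $\frac{18}{40}$ | infeasible | $\{1\}$ |
| $B=1$ | $z_2$ | $\frac14$ | $\frac12+\frac1{12}$ | $\frac25+\frac14$ | $\frac{25}{60}$ | $\frac{27}{60}$ | infeasible | $\{2\}$ |
| $B\ge2$ | $z_1$ | $\frac5{18}$ | $\frac13+\frac14$ | $\frac12+\frac16$ | $\frac{93}{216}$ | $\frac{102}{216}$ | $\frac{110}{216}$ | $\{1,2\}$ |
| $B\ge2$ | $z_2$ | $\frac14$ | $\frac13+\frac2{15}$ | $\frac12+\frac14$ | $\frac{129}{360}$ | $\frac{180}{360}$ | $\frac{176}{360}$ | $\{2\}$ |

Suppose $\Phi_\lambda(w)=0$. Then a single plan is optimal for all $c\in\{z_1,z_2\}^K$, including $(z_1,\dots,z_1,z_1)$ and $(z_1,\dots,z_1,z_2)$. With positive probability the first $K-2$ customers make no proposal, so the plan reaches the state considered above. Its assortment there must be optimal for both last types, which the table rules out. Hence $\Phi_\lambda(w)>0$.

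For the second assertion, let $R_T$ be the regret conditional on the whole arrival sequence. Since $0\le R_T/T\le1$, the reverse Fatou lemma gives
$$\mathbb E\limsup_T R_T/T\ge\limsup_T\mathbb E R_T/T\ge\Phi/K.$$
Some sequence therefore has $\limsup_T R_T/T\ge\Phi/K$. $\square$

### EC.3.2. Proof of Theorem 4

For a fixed policy and horizon, regret is continuous in $w$, so we may again use zero parameters. Let $v_1=v_2=1$ and $v_i=0$ for $i>2$. Choose $u_1$ so that $f(u_1)=1/4$ if $B=1$, and $f(u_1)=1/2$ if $B\ge2$. Define two instances, with laws $\mathbb P_+$ and $\mathbb P_-$, that differ only in
$$f(u_2)=\tfrac14\pm\epsilon,\qquad\epsilon=\frac1{8\sqrt T}.$$

If $B=1$, the assortments $\{1\}$ and $\{2\}$ earn $1/8$ and $1/8\pm\epsilon/2$. If $B\ge2$, the assortments $\{1\}$, $\{2\}$, and $\{1,2\}$ earn $1/4$, $1/8\pm\epsilon/2$, and $1/4\pm\epsilon/3$. In both cases, omitting seller 2 under $\mathbb P_+$ costs at least $\epsilon/3$, and so does displaying her under $\mathbb P_-$.

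The instances differ only in seller 2's responses, of which at most $T$ are observed. For Bernoulli laws, $\mathrm{KL}(p\,\|\,q)\le(p-q)^2/(q(1-q))$. The chain rule for relative entropy thus gives
$$\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\le T\,\frac{4\epsilon^2}{3/16}=\frac13.$$
By Pinsker's inequality, the total variation distance is at most $\sqrt{\mathrm{KL}/2}<1/2$. Writing $S_t$ for the assortment in period $t$, the two regrets sum to at least
$$\frac\epsilon3\sum_{t=1}^T\big[\mathbb P_+(2\notin S_t)+\mathbb P_-(2\in S_t)\big]\ge\frac{\epsilon T}6=\frac{\sqrt T}{48}.$$
One of them is therefore at least $\sqrt T/96$. The last inequality of the theorem follows from $\log^2x\le3\sqrt x$ for $x\ge1$. $\square$

## EC.4. Proof of Theorem 5

Now let $g_m=J^*_\lambda(w)-J_\lambda(\sigma_m,w)$. The arrivals $c^m$ are independent of $\sigma_m$, so
$$\mathrm{Reg}(T)=\Phi_\lambda(w)\sum_m\gamma_m+\mathbb E\sum_m\gamma_mg_m.$$
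Lemma 1 does not depend on how plans are chosen. Lemma 2 holds for $J_\lambda^*$, because averaging (1) over the current type preserves monotonicity. Lemma 3 holds for $J_\lambda$ by averaging over $c$.

Put $\delta_m=\|\lambda_m-\lambda\|_1$. The laws $\lambda_m^K$ and $\lambda^K$ are within $K\delta_m/2$ in total variation. Hence $|J_{\lambda_m}-J_\lambda|\le K^2\delta_m/2$ for all plans and parameters. On $G_m$,
$$J^*_\lambda(w)\le J^*_\lambda(\tilde w_m)\le J_\lambda(\sigma_m,\tilde w_m)+K^2\delta_m,$$
and therefore $g_m\le K\sum_a\varepsilon_{a,m}x_{a,m}+K^2\delta_m$.

We have $\delta_1\le2$. For $m\ge2$,
$$\mathbb E\delta_m^2\le|\mathcal C|\sum_z\mathrm{Var}\,\lambda_m(z)\le\frac{|\mathcal C|}{m-1}.$$
Using $(x+y)^2\le2x^2+2y^2$ and the estimates of §EC.2.4, we obtain
$$\mathbb E\sum_m g_m^2\le2AL^2+2K^4\big(4+|\mathcal C|L\big).$$
There are finitely many plans, so every positive $g_m$ is at least some $\Delta_\lambda>0$ that does not depend on $T$. The inequality $g_m\le g_m^2/\Delta_\lambda$ completes the proof. $\square$
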